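# On Nearest-Neighbor Oblivious Relaying over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an oblivious relay with $N$ antennas and a backhaul of $B$ nats per channel use, which must compress by the minimum Euclidean distance rule. Its codebook and blocklength are arbitrary, and the decoder is unrestricted. The channel has i.i.d. Rayleigh fading, unknown to the relay, and a peak power constraint. When the decoder holds a fading estimate of correlation $\rho$, we show that the capacity is
$$\log\big(1+\min\{B,\sqrt N\}\big)+\tfrac12\log\big(1+\rho^2\min\{B,N\}\big),$$
up to an additive constant that depends only on the power. For $\rho=0$ and $B\le\frac12\log N$, the nearest-neighbor rule lowers the capacity from $B$ to $\log(1+B)$, up to such constants. For $\rho=0$ we also determine the capacity within 6 nats at all powers, and prove that, for fixed $N$ and power, the gap to the infinite-backhaul capacity has exact order $e^{-4B/(2N+1)}$. The logarithmic law extends to noncoherent block-fading MIMO channels with fixed coherence time and power.

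## I. Introduction

In this paper, we study a relay that does not know the transmitter's codebook and describes its observation to the decoder over a finite-rate link. If the relay may use any mapping, the capacity is given by the information bottleneck (IB) function [2]. Dikshtein, Weinberger and Shamai [1] introduced the *mismatched relay*, which must select the codeword that minimizes a fixed metric, and gave a random-coding lower bound for finite alphabets. Separately, they examined a fading channel with an imperfect estimate at a mismatched decoder, using a Gaussian test channel at the relay.

Placing their mismatched relay on their fading channel raises a natural question. The usual compression metric is Euclidean distance. *How much capacity does this metric cost when the relay's codebook is designed as well as possible?*

The cost can be large, for a geometric reason. If the fading is unknown, the received energy is a sufficient statistic, and its level sets are spheres. Nearest-neighbor cells are convex, so a thin cell can follow a sphere only along a small cap. The relay must spend rate on naming the cap, although the decoder has no use for it. We show that, with sufficiently many antennas, $b$ nats spent in this way give relative accuracy of order $1/b$ for the energy. Coding over long blocks improves the resulting rate by at most a constant.

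Our contributions are organized as follows. In Sec. II, we determine the fast-fading capacity within a power-dependent constant, for every backhaul rate, antenna count and estimate quality. When the decoder has no estimate, we make the constant universal, compare with the Gaussian test channel, and find the exact large-backhaul exponent. Sec. III treats block fading, and Sec. IV concludes. The proofs are in the appendices.

*Related Work.* Mismatched encoding originates with Lapidoth [3], who gave an achievable distortion and a multi-letter characterization. Kanabar and Scarlett [4] improved the achievable bounds with structured codebooks. Work on the IB channel since [1] includes algorithms for the mismatched-decoder rate [5] and error exponents [6]. Fading with an unrestricted relay is studied in [7], one-bit radial quantizers in [8], and energy detection with many antennas in [9].

The closest geometric result is due to De, Nadimpalli and Servedio [10]. They show that approximating the median ball in $d$-dimensional Gaussian space to a small constant error takes $2^{\Theta(\sqrt d)}$ half-spaces. This is a single-shot counterpart of our $\sqrt N$ threshold. Here a cell may have $e^{nB}$ facets, $n$ variances vary separately, and the information per symbol must be bounded uniformly in $n$.

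Several of our tools have precedents. The quantizer is of shape–gain type [12], with a random polytope as in [10], [11]. Inequality (5) is a relative of the nonsymmetric Anderson inequalities in [14] and [15, Lemma 1.13], and we claim no novelty for it in isolation. To handle the decoder's estimate, we adapt the correlation-shifting argument of Hadar, Liu, Polyanskiy and Shayevitz [13]. The cap geometry behind Theorem 3 is classical [16].

## II. Information Bottleneck Channel with Nearest-Neighbor Relay

### A. Fast-Fading Channels

We use the $N$-antenna version of the fading example of [1]:
$$Y_i=H_iX_i+V_i,\qquad H_i=\rho S_i+\sqrt{1-\rho^2}\,\Delta_i. \tag{1}$$
The vectors $S_i,\Delta_i,V_i\sim\mathcal{CN}(0,I_N)$ are independent of each other, over time, and of the input. The scalar input satisfies $|X_i|^2\le\Gamma$. Only the decoder knows $S^n$, and $\rho\in[0,1]$.

An $(e^{nR},e^{nB},n)$ code consists of:

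- a transmit codebook of $\lceil e^{nR}\rceil$ codewords, with a uniformly distributed message;
- a relay codebook of at most $e^{nB}$ arbitrary points $z(w)\in\mathbb C^{nN}$;
- the relay rule $W=\arg\min_w\|Y^n-z(w)\|^2$, with ties resolved by the lowest index;
- a decoder that knows both codebooks and estimates the message from $(W,S^n)$.

**Definition 1.** The transmit codebook is drawn i.i.d. from a law $P_X$ that meets the power constraint. The relay codebook may depend on $P_X$, but not on the draw. A rate is *achievable* if the error probability, averaged over the draw, vanishes for some $P_X$ and some sequence of relay codebooks and decoders. The supremum of achievable rates is $C_{\rm NN}(B)$. If the relay may use any map of $Y^n$ with at most $e^{nB}$ values, the supremum is $C_{\rm IB}(B)$.

Our main result is the following.

**Theorem 1.** *For every $\Gamma>0$ there is a constant $c_\Gamma$ such that, for all $N\ge1$, $B\ge0$ and $\rho\in[0,1]$,*
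$$\Big|C_{\rm NN}(B)-\log\big(1+\min\{B,\sqrt N\}\big)-\tfrac12\log\big(1+\rho^2\min\{B,N\}\big)\Big|\le c_\Gamma .$$
*If $B\ge\log N$, then also*
$$\Big|C_{\rm IB}(B)-\log(1+\sqrt N)-\tfrac12\log\big(1+\rho^2\min\{B,N\}\big)\Big|\le c_\Gamma .$$

*Proof:* See App. D. ∎

The first term is carried by the amplitude of $X$ and the second by its phase. For $B\ge\log N$, the mismatch penalty is
$$\max\Big\{0,\ \log\frac{1+\sqrt N}{1+B}\Big\}$$
within $2c_\Gamma$, regardless of $\rho$. Even perfect channel knowledge at the decoder does not remove it.

**Remark 1.** All our upper bounds on $C_{\rm NN}$ use only that the relay's cells are convex and that $H(W)\le nB$. They therefore also cover weighted Euclidean metrics, correlation metrics, and any linear transform across antennas and time followed by interval quantizers and entropy coding.

### B. No Channel Knowledge at the Decoder

For $\rho=0$, the gap can be made independent of the power. Let $\Lambda=\log(1+\Gamma)$ and
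$$F(B)=\max_{0\le b\le B}\min\Big\{B-b,\ \log\big(1+\Lambda(1+\min\{b,\sqrt N\})\big)\Big\},$$
$$F_0(B)=\min\Big\{B,\ \log\big(1+\Lambda(1+\sqrt N)\big)\Big\}.$$

**Theorem 2.** *Let $\rho=0$. For all $N\ge1$, $B\ge0$ and $\Gamma>0$,*
$$F(B)-4\le C_{\rm NN}(B)\le F(B)+2,$$
$$F_0(B)-4\le C_{\rm IB}(B)\le F_0(B)+2 .$$
*The same bounds hold under the average constraint $\mathbb E|X|^2\le\Gamma$.*

*Proof:* See App. E. ∎

In the achievability scheme, about $b$ nats describe the direction of $Y$, and the decoder discards them.

### C. Example: The Gaussian Test Channel

Let $\rho=0$ and, as in [1], let $Z$ be $Y$ plus independent $\mathcal{CN}(0,qI_N)$ noise, with $I(Y;Z)\le B$. Since
$$B\ge I(Y;Z|X)\ge N\log(1+1/q),$$
we have $1/(1+q)\le B/N$. After scaling, the channel from $X$ to $Z$ is (1) with power $\Gamma/(1+q)$. Theorem 2 with unlimited backhaul then gives
$$I(X;Z)\le\log\big(1+2\Gamma B/\sqrt N\big)+2 .$$

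Now fix $\Gamma$ and let $N$ grow. The backhaul needed to achieve the unquantized rate $\frac12\log N-O(1)$ is as follows.

| Relay | Backhaul |
|---|---|
| Unrestricted | $\frac12\log N+O(1)$ |
| Nearest neighbor, best codebook | $\Theta(\sqrt N)$ |
| Gaussian test channel | $\Omega(N)$ |

### D. Large Backhaul

An additive constant says nothing about the final approach to $C_\infty=\sup_{P_X}I(X;Y)$. The next theorem determines its speed.

**Theorem 3.** *Let $\rho=0$, and fix $N\ge1$ and the peak power $\Gamma>0$. There are $c_1,c_2>0$, depending only on $N$ and $\Gamma$, such that for all $B\ge0$,*
$$c_1e^{-4B/(2N+1)}\le C_\infty-C_{\rm NN}(B)\le c_2e^{-4B/(2N+1)},$$
*whereas $C_\infty-C_{\rm IB}(B)\le c_2e^{-2B}$.*

*Proof:* See App. F. ∎

Thus the mismatch matters even with one antenna, where the exponent is $4/3$ while an unrestricted relay attains at least $2$.

## III. Block-Fading MIMO Channel with Nearest-Neighbor Relay

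We next let the fading stay constant for $T$ symbols, so that pilots and other block signaling become possible. With $M\le T$ transmit antennas, one channel use is
$$Y=XH+V,\qquad X\in\mathbb C^{T\times M},\quad \|X\|_F^2\le\Gamma. \tag{2}$$
The matrices $H\in\mathbb C^{M\times N}$ and $V\in\mathbb C^{T\times N}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, are drawn afresh in each block, and are known to no node. Codes are defined as before, with rates measured per block.

**Theorem 4.** *Let $1\le M\le T$, $\Gamma>0$ and $k=M(2T-M)$. There is $c=c(T,\Gamma)$ such that, for all $N\ge1$ and $B\ge0$,*
$$\big|C_{\rm NN}(B)-k\log(1+\min\{B,\sqrt N\})\big|\le c,$$
$$\big|C_{\rm IB}(B)-\min\{B,\tfrac k2\log N\}\big|\le c .$$

*Proof:* See App. G. ∎

For $B\ge1$, the nearest-neighbor relay is therefore worth an unquantized array of about $\min\{N,B^2\}$ antennas, up to an additive constant in rate.

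## IV. Summary and Outlook

We determined, within additive constants, the capacity of Rayleigh fading channels with a nearest-neighbor oblivious relay, optimized over all relay codebooks. At fixed power, it grows at most logarithmically with the backhaul rate, however many antennas are available.

The exact constants remain open, as does a version of Theorem 4 that is uniform in the power. Our relay codewords are unconstrained in norm and need not approximate $Y^n$. It would be interesting to find the further loss when they must also have small distortion, or when the decoder is mismatched too.

## Appendix A. Notation and Standard Facts

Logarithms are natural. We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The law $\mathcal N(0,A)$ is $\gamma_A$, and relative entropy is $\mathsf D$. In each proof, $c$ denotes positive constants that may change between occurrences and depend only on the parameters allowed in the statement.

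By Fano's inequality, an achievable rate satisfies
$$nR\le I(X^n;W,S^n)+o(n), \tag{3}$$
with $X^n$ i.i.d. The sequence $S^n$ is dropped when $\rho=0$ and in model (2).

Let $\theta\in\mathbb R^k$ be uniform on a box, and let $\hat\theta$ satisfy $\mathbb E|\theta_j-\hat\theta_j|\le\delta_j$. The maximum-entropy property of the Laplace law gives
$$I(\theta;\hat\theta)\ge h(\theta)-\sum_j\log(2e\delta_j). \tag{4}$$
For an angle, the error may be taken modulo $2\pi$.

We also use three known results.

- **Prékopa's theorem** [17]. Marginals of log-concave functions are log-concave.
- **Gaussian strong data processing** (see [13]). Let $(A_j,A_j')$ be independent jointly Gaussian real pairs with correlations of magnitude at most $r$. If $W$ is a finite-valued function of $(A_j)_j$, then $I(W;(A'_j)_j)\le r^2H(W)$. Unequal correlations reduce to equal ones by adding noise. Circular complex pairs reduce to real ones by a phase rotation.
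- **A density bound** [18, Thm. 5.14]. A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at least $2^{-8d}$ on the centered ball of radius $1/9$.

## Appendix B. Information Carried by Convex Cells

A nearest-neighbor cell is an intersection of open or closed half-spaces, so the following lemma applies to the relay.

**Lemma 1.** *Given $(X,J)$, let $Y\in\mathbb R^d$ be Gaussian with mean $\mu(J)$ and covariance $\Sigma(X,J)$, where*
$$0\prec A(J)\preceq\Sigma(X,J)\preceq(1+\epsilon)A(J).$$
*Then $I(X;Y|J)\le d\epsilon^2/4$. If $W$ is a function of $Y$ with finitely many convex Borel cells, then*
$$I(X;W|J)\le\epsilon\,H(W|X,J).$$

*Proof:* We first show that, for convex $K$ and $A\preceq\Sigma\preceq(1+\epsilon)A$,
$$\gamma_A(K)\ge\gamma_\Sigma(K)^{1+\epsilon}. \tag{5}$$
We may assume that $A=I$ and that $K$ has positive volume. Let $G\sim\gamma_I$ and $f(v)=\mathsf P\{G+v\in K\}$. By Prékopa's theorem, $\log f$ is concave. Its gradient at zero is $m=\mathbb E[G\mid G\in K]$, so $f(v)\le f(0)e^{\langle m,v\rangle}$. Jensen's inequality gives
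$$e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,G\rangle}\mid G\in K\big]\le e^{\|m\|^2/2}/f(0),$$
that is, $e^{\|m\|^2/2}\le1/f(0)$. Averaging over $v\sim\mathcal N(0,\Sigma-I)$ yields
$$\gamma_\Sigma(K)\le f(0)e^{\epsilon\|m\|^2/2}\le\gamma_I(K)^{1-\epsilon}.$$
Apply this bound, after a linear change of variables, to each pair $\Sigma^{(j-1)/l},\Sigma^{j/l}$ with $j=1,\dots,l$. For large $l$ this gives the exponent $(2-(1+\epsilon)^{1/l})^l$, which tends to $1/(1+\epsilon)$. This proves (5).

Let $Q(\cdot|J)$ be the law of $W$ when $Y\sim\mathcal N(\mu(J),A(J))$. Applying (5) to the translated cells gives $Q(w|J)\ge P(w|X,J)^{1+\epsilon}$. Hence
$$I(X;W|J)\le\mathbb E\log\frac{P(W|X,J)}{Q(W|J)}\le\epsilon H(W|X,J).$$
The same Gaussian reference law gives $I(X;Y|J)\le\frac d2(\epsilon-\log(1+\epsilon))\le d\epsilon^2/4$. ∎

## Appendix C. Construction of the Relay Codebook

Call a quantizer with finitely many labels *affine* if there are affine functions $\ell_u$ such that, for almost every $y$, its label is the unique maximizer of $\ell_u(y)$. An interval quantizer of a nonzero linear functional $s$, with thresholds $s_1<s_2<\dots$, is affine: take $\ell_u=\sum_{j\le u}(s-s_j)$.

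Call $q$ *two-stage* if $q(y)=(u,q_u(y))$, where $u$ is the label of an affine quantizer and each $q_u$ is affine. A tuple of two-stage quantizers is two-stage, as is seen by adding their scores.

**Lemma 2.** *If $q$ is two-stage with at most $e^B$ labels, then $C_{\rm NN}(B)\ge I(X;q(Y),S)$ for every admissible $P_X$.*

*Proof:* Let $\ell_u$ and $\ell_{u,v}$ be the scores of the two stages. For a label sequence $w=(u_i,v_i)_{i\le n}$, write
$$\sum_{i=1}^n\big[\ell_{u_i}(y_i)+\eta\,\ell_{u_i,v_i}(y_i)\big]=\langle f_w,y^n\rangle-g_w .$$
For almost every $y^n$ and all sufficiently small $\eta>0$, the unique maximizer is $(q(y_i))_{i\le n}$. Fix $\eta$ so that this holds with probability at least $1-1/n$.

Use blocklength $n+1$. With $\mathbf e$ a unit vector in the last time slot, set
$$z(w)=\big(\delta f_w,\ (\delta^{-1}+\delta^2g_w)\,\mathbf e\big).$$
For fixed $y^{n+1}$, as $\delta\downarrow0$,
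$$-\tfrac12\|y^{n+1}-z(w)\|^2=\kappa+\delta\big(\langle f_w,y^n\rangle-g_w\big)+O(\delta^2),$$
where $\kappa$ does not depend on $w$. For small $\delta$, the relay therefore outputs $(q(Y_i))_{i\le n}$ with probability at least $1-2/n$.

These probabilities refer to i.i.d. outputs, which is the output law averaged over transmit codebooks. The random-coding theorem for the memoryless channel $X\mapsto(q(Y),S)$ completes the proof. ∎

**Lemma 3.** *Let $L,Q\ge1$ be integers and let $\mathcal I$ be a closed interval of length $\lambda>0$. There is a two-stage quantizer on $\mathbb C^N$ with $2LQ$ labels, and a function $\hat t$ of its label, such that*
$$\mathbb E|\hat t-t|\le\frac3{\log(L+1)}+\sqrt{\frac2N}+\frac\lambda{2Q}$$
*whenever $t\in\mathcal I$ and $Y\sim\mathcal{CN}(0,e^tI_N)$. An unrestricted quantizer with $Q$ labels attains this bound without the first term.*

*Proof:* The variable $e^{-t}\|Y\|^2$ has the Gamma law of shape $N$. Its logarithm has variance $\sum_{j\ge N}j^{-2}\le2/N$. Thus $\log\|Y\|^2$, minus a constant, estimates $t$ with mean absolute error at most $\sqrt{2/N}$. Clipping to $\mathcal I$ and rounding to the midpoints of $Q$ equal subintervals proves the unrestricted claim.

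The direction $\Theta=Y/\|Y\|$ is uniform for every $t$. Draw independent uniform unit vectors $a_1,\dots,a_L$. The variables $\xi_l=|\langle a_l,\Theta\rangle|$ are i.i.d., with density proportional to $(1-s^2)^{N-3/2}$ on $(0,1)$. This density is log-concave for $N\ge2$ and increasing for $N=1$. In either case its hazard rate is nondecreasing, so $\Psi(s)=-\log\mathsf P\{\xi_1>s\}$ is convex, with $\Psi(0)=0$. Hence $\Psi(s)/s$ is nondecreasing, and
$$|\log s-\log s'|\le|\log\Psi(s)-\log\Psi(s')|. \tag{6}$$

Let $\xi=\max_l\xi_l$. Each $\Psi(\xi_l)$ is standard exponential, so $\Psi(\xi)$ has distribution function $G(x)=(1-e^{-x})^L$. Put $x_0=\log(L+1)$. For $0<x\le x_0$,
$$\frac{G(x)}x=G'(x)\frac{e^x-1}{Lx}\le\frac{G'(x)}{x_0}.$$
Also, $G(x_0)\le\frac12$ and $1-G(x)\le Le^{-x}$. Therefore
$$\mathbb E\Big|\log\frac{\Psi(\xi)}{x_0}\Big|=\int_0^{x_0}\frac{G(x)}x\,dx+\int_{x_0}^\infty\frac{1-G(x)}x\,dx\le\frac3{2x_0}.$$
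By (6), some fixed choice of the vectors satisfies $\mathbb E|2\log\xi-2\log\Psi^{-1}(x_0)|\le3/x_0$.

The first stage selects $a\in\{\pm a_l\}$ that maximizes $\langle a,Y\rangle$. Then $2\log\langle a,Y\rangle=\log\|Y\|^2+2\log\xi$. Subtract the two centering constants, clip, and round as before. This second stage is an interval quantizer of $\langle a,Y\rangle$, and the triangle inequality gives the bound. ∎

## Appendix D. Proof of Theorem 1

Put $\alpha=1+\min\{B,\sqrt N\}$ and $\beta=(1+\rho^2\min\{B,N\})^{1/2}$. Then $1\le\beta\le\alpha$, and the claimed approximation is $\log(\alpha\beta)$.

*a) Converse.* Let $s=(1+2\Gamma)^{-1/2}$ and $p=\sqrt{1-s^2}$. Round the modulus of each admissible $x$ down, with a step of order $1/\alpha$, and round its phase with a step of order $1/\beta$. This gives a map $x\mapsto\hat x$ with at most $c\alpha\beta$ values, such that
$$0\le|x|^2-|\hat x|^2\le\frac1{2\alpha},\qquad|x-\hat x|\le\frac s{2\beta}.$$
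Define
$$v=1+|x|^2-\frac{\rho^2|\hat x|^2}{p^2},\qquad v_0=1+|\hat x|^2-\frac{\rho^2|\hat x|^2}{p^2}.$$
Since $p^{-2}-1=1/(2\Gamma)$, we have $\frac12\le v_0\le v\le(1+1/\alpha)v_0$.

Given $X=x$, each antenna's pair $(Y,S)$ is circular Gaussian, with variances $1+|x|^2$ and $1$, and with $\mathbb E[Y\bar S]=\rho x$. We may therefore realize it, independently across antennas and time, as
$$Y=\frac{\rho\hat x}p\,G+Y',\qquad S=pG+sS'.$$
Here $G\sim\mathcal{CN}(0,1)$ is independent of the circular Gaussian pair $(Y',S')$. That pair has variances $v$ and $1$, and covariance $\rho(x-\hat x)/s$. It exists because its squared correlation is at most $r^2:=\rho^2/(2\beta^2)\le\frac12$.

The sequences $X^n,G^n,S'^n$ are mutually independent. The chain rule gives
$$\begin{aligned}I(X^n;W,S^n)&\le I(X^n;W|G^n)+I(X^n;S'^n|W,G^n)\\&\le H(\hat X^n)+I(X^n;W|\hat X^n,G^n)+I(W;S'^n|X^n,G^n).\end{aligned}$$

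The first term is at most $n\log(c\alpha\beta)$.

For the second term, apply Lemma 1 with $J=(\hat X^n,G^n)$, $d=2nN$ and $\epsilon=1/\alpha$. It is at most
$$n\min\{B/\alpha,\ N/(2\alpha^2)\}\le n .$$

For the third term, note that $W$ is a function of $Y'^n$ once $(X^n,G^n)$ is given. Strong and ordinary data processing bound it by
$$n\min\Big\{r^2B,\ N\log\frac1{1-r^2}\Big\}\le2nr^2\min\{B,N\}\le n .$$

Now (3) proves the converse. For an unrestricted relay, take $\alpha=1+\sqrt N$ and use only the bound $d\epsilon^2/4$ of Lemma 1.

*b) Achievability.* For $B<8$, both approximations are bounded under their respective hypotheses, so assume $B\ge8$. Let $t=\log(1+|X|^2)$ be uniform on $[\log(1+\Gamma/2),\log(1+\Gamma)]$. Let the phase $\phi$ of $X$ be uniform and independent of $t$.

Use Lemma 3 with $L=\lfloor e^{B/3}\rfloor$ and $Q=\lceil\alpha\rceil$. Append the signs of $\operatorname{Re}Y^{(j)}$ for the first $N'=\min\{N,\lfloor B/3\rfloor\}$ antennas. The resulting quantizer is two-stage, and its number of labels is at most
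$$2e^{B/3}(B+2)2^{B/3}\le e^B .$$
It gives $\mathbb E|\hat t-t|\le c/\alpha$.

To estimate the phase, form
$$\Phi=\frac1{N'}\sum_{j\le N'}\overline{S^{(j)}}\,\operatorname{sgn}\operatorname{Re}Y^{(j)} .$$
Given $X=x$, each antenna satisfies $\mathbb E[\bar S\mid Y]=\rho x\bar Y/(1+|x|^2)$. Hence $\Phi$ has mean $\mu=\rho x/\sqrt{\pi(1+|x|^2)}$ and variance at most $1/N'$. For $\rho>0$, the angle between $\Phi$ and $x$ is at most $\pi\min\{1,|\Phi-\mu|/|\mu|\}$. Since $|x|^2\ge\Gamma/2$, its mean is at most $c/\beta$. For $\rho=0$, this last bound is trivial.

Applying (4) to $(t,\phi)$ and then Lemma 2 gives $C_{\rm NN}(B)\ge\log(\alpha\beta)-c$.

For an unrestricted relay, use the second part of Lemma 3 with $Q=\lceil1+\sqrt N\rceil$, and the same signs. If $B\ge\max\{8,\log N\}$, there are at most $3\sqrt N\,2^{B/3}\le e^B$ labels. The same argument applies with $\alpha=1+\sqrt N$. ∎

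## Appendix E. Proof of Theorem 2

*a) Converse.* Let $t_i=\log(1+|X_i|^2)$. Under either power constraint, $\mathbb Et_i\le\Lambda$. For $s\ge0$, put $J_i=\lfloor(1+s)t_i\rfloor$. The geometric maximum-entropy bound gives
$$H(J_i)\le1+\log(1+\Lambda(1+s)).$$
Lemma 1 applies to $J^n$ with $\epsilon=e^{1/(1+s)}-1$, which satisfies $\epsilon s\le1$. Thus
$$\frac1nI(X^n;W)\le1+\log(1+\Lambda(1+s))+\min\Big\{\frac\epsilon nH(W|X^n),\ \frac{N\epsilon^2}2\Big\}. \tag{7}$$

Let $R$ be achievable and put $b=B-R\in[0,B]$. By (3), $H(W|X^n)\le nb+o(n)$. Taking $s=\min\{b,\sqrt N\}$ in (7) gives
$$R\le\log\big(1+\Lambda(1+\min\{b,\sqrt N\})\big)+2 .$$
Since $R=B-b$, it follows that $R\le F(B)+2$. For an unrestricted relay, use $R\le B$, $s=\sqrt N$, and the second entry of the minimum in (7).

*b) Achievability.* Fix $b\in[0,B]$, and put $\alpha=1+\min\{b,\sqrt N\}$ and $R_b=\min\{B-b,\log(1+\alpha\Lambda)\}$. We may assume $R_b\ge4$. Let $t$ be uniform on $[0,\Lambda]$, which meets both power constraints. Use Lemma 3 with
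$$L=\lfloor e^{1+b}\rfloor,\qquad Q=\lfloor e^{B-b}/(2e)\rfloor .$$
Then $2LQ\le e^B$ and $\mathbb E|\hat t-t|\le6/\alpha+\Lambda/(2Q)$. Moreover, $\alpha\Lambda\ge0.98\,e^{R_b}$ and $Q\ge0.16\,e^{R_b}$. By (4) and Lemma 2,
$$C_{\rm NN}(B)\ge-1-\log\Big(\frac{12}{\alpha\Lambda}+\frac1Q\Big)\ge R_b-1-\log18.5>R_b-4 .$$
For an unrestricted relay, repeat the calculation with $b=0$, $\alpha=1+\sqrt N$, and the second part of Lemma 3. ∎

## Appendix F. Proof of Theorem 3

Put $d=2N$, $U=1/(1+|X|^2)\in[(1+\Gamma)^{-1},1]$ and $\Omega=\|Y\|^2$. The posterior of $X$ given $Y$ depends only on $\Omega=\omega$, and equals
$$P_\omega(dx)\propto u(x)^Ne^{-u(x)\omega}P_X(dx). \tag{8}$$

*a) Achievability.* The log-partition function of (8) has second derivative $\operatorname{Var}_{P_\omega}(U)\le\frac14$. So for every quantizer $q$ and every function $\hat\Omega\ge0$ of its label,
$$I(X;Y)-I(X;q(Y))\le\mathbb E\,\mathsf D(P_\Omega\|P_{\hat\Omega})\le\tfrac18\mathbb E(\Omega-\hat\Omega)^2 . \tag{9}$$

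For $0<\delta\le1$, take a $\delta$-net of the unit sphere with at most $c\delta^{-(d-1)}$ points. The first stage selects the point $a$ that maximizes $\langle a,Y\rangle$. Then $\Omega'=\langle a,Y\rangle^2$ lies in $[(1-\delta^2)\Omega,\Omega]$. The second stage rounds $1/(1+\Omega')$ up to a multiple of $1/\lceil\delta^{-2}\rceil$, and the result defines $1/(1+\hat\Omega)$. Consequently,
$$0\le\Omega-\hat\Omega\le\delta^2\Omega+\delta^2(1+\Omega)^2 .$$
By the peak constraint, the loss in (9) is at most $c\delta^4$ uniformly in $P_X$. The quantizer is two-stage and has at most $c\delta^{-(d+1)}$ labels. Taking $\delta=ce^{-B/(d+1)}$ in Lemma 2 proves the claim for large $B$. Enlarging $c_2$ covers the remaining $B$.

An unrestricted relay takes $\Omega'=\Omega$ and needs only $\lceil\delta^{-2}\rceil$ labels, which gives the loss $ce^{-2B}$.

*b) Converse.* The following lemma limits how closely a log-concave law of given entropy can follow a sphere.

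**Lemma 4.** *If $Y$ has a log-concave density on $\mathbb R^d$, then, for a constant $c_d$ depending only on $d$,*
$$\log\operatorname{Var}\big(e^{-\|Y\|^2}\big)\ge\frac4{d+1}\big(h(Y)+\mathbb E\log\|Y\|\big)-4\mathbb E\|Y\|^2-c_d .$$

*Proof:* Let $Y$ have mean $m$ and covariance $\Sigma$. Put
$$\tau=\mathbb E\|Y\|^2=\|m\|^2+\operatorname{tr}\Sigma,\qquad\sigma^2=m^\top\Sigma m+\operatorname{tr}(\Sigma^2).$$
Write $Y=m+\Sigma^{1/2}\xi$ and $f(s)=\|m+\Sigma^{1/2}s\|^2$. On the ball $\mathcal B=\{\|s\|\le1/9\}$, the density of $\xi$ is at least $2^{-8d}$, and $f\le2\tau$. Expressing the variance through two independent copies gives
$$\operatorname{Var}\big(e^{-\|Y\|^2}\big)\ge ce^{-4\tau}\iint_{\mathcal B\times\mathcal B}(f(s)-f(s'))^2\,ds\,ds'\ge ce^{-4\tau}\sigma^2 .$$
The last step holds because the integral is a positive definite quadratic form in the nonconstant coefficients $(2\Sigma^{1/2}m,\Sigma)$ of $f$.

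The largest eigenvalue of $\Sigma$ is at most $\sigma$, and the smallest is at most $\sigma^2/\tau$. Hence $\tau\det\Sigma\le\sigma^{d+1}$. The Gaussian entropy bound and Jensen's inequality give
$$h(Y)+\mathbb E\log\|Y\|\le\tfrac d2\log(2\pi e)+\tfrac{d+1}4\log\sigma^2 .$$
Combining the last two displays proves the lemma. ∎

Clearly $C_\infty>0$. An input with $I(X;Y)<C_\infty/2$ already loses a constant, so assume $I(X;Y)\ge C_\infty/2$. Use the reference law $\mathcal{CN}(0,I_N/\bar u)$, with $\bar u=\mathbb EU$, and the inequality $a-1-\log a\le(a-1)^2/a$. They give
$$I(X;Y)\le N\,\mathbb E\Big[\frac{\bar u}U-1-\log\frac{\bar u}U\Big]\le N(1+\Gamma)^2\operatorname{Var}(U).$$
Thus $\operatorname{Var}(U)\ge c$, uniformly over these inputs.

Let $g(\omega)=\mathbb E[U\mid\Omega=\omega]$. By (8), $dP_\omega/dP_X\ge(1+\Gamma)^{-N}e^{-\omega}$. Therefore $-g'(\omega)=\operatorname{Var}_{P_\omega}(U)\ge ce^{-\omega}$, and
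$$|g(\omega)-g(\omega')|\ge c\,|e^{-\omega}-e^{-\omega'}| . \tag{10}$$

Set $A_i=(W,X_{i+1}^n,Y^{i-1})$ and $F_i=(W,X^n,Y^{i-1})$. Then $X_i-Y_i-A_i$ is a Markov chain, and $A_i$ is a function of $F_i$. The chain rule, Pinsker's inequality and (10) yield
$$\begin{aligned}nI(X;Y)-I(X^n;W)&=I(X^n;Y^n|W)\ge\sum_iI(X_i;Y_i|A_i)\\&\ge2\sum_i\mathbb E\big(g(\Omega_i)-\mathbb E[U_i|A_i]\big)^2\\&\ge2\sum_i\mathbb E\operatorname{Var}\big(g(\Omega_i)\mid F_i\big)\\&\ge c\sum_i\mathbb E\operatorname{Var}\big(e^{-\Omega_i}\mid F_i\big).\end{aligned} \tag{11}$$

Given $F_i$, the law of $(Y_i,\dots,Y_n)$ is a Gaussian restricted to a section of a convex cell. By Prékopa's theorem, $Y_i$ has a log-concave conditional density. Also,
$$\sum_ih(Y_i|F_i)=h(Y^n|X^n,W)\ge n\big(h(Y|X)-B\big).$$
Apply Lemma 4 conditionally, and then Jensen's inequality over $F_i$ and $i$. The right side of (11) is at least
$$cn\exp\Big\{\frac4{d+1}\big(h(Y|X)-B+\mathbb E\log\|Y\|\big)-4\mathbb E\|Y\|^2\Big\}\ge cne^{-4B/(d+1)} .$$
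Here we used $h(Y|X)\ge N\log(\pi e)$, $\mathbb E\log\|Y\|\ge\mathbb E\log\|V\|>-\infty$, and $\mathbb E\|Y\|^2\le N(1+\Gamma)$. Together with (3), this proves the converse. ∎

## Appendix G. Proof of Theorem 4

Given $X=x$, the columns of $Y$ are i.i.d. $\mathcal{CN}(0,\Sigma_x)$, where $\Sigma_x=I_T+xx^*$. Multiplying $x$ on the right by a unitary matrix changes neither $\Sigma_x$ nor the power. We may therefore restrict $x$ to the space $\mathcal L$ of lower-trapezoidal matrices with real diagonal, whose real dimension is $k$. Put $\alpha=1+\min\{B,\sqrt N\}$.

*a) Converse.* Round $x$ to a point $\hat x$ within Frobenius distance $\delta=1/(2\alpha)$, using a net of at most $c\alpha^k$ points. For a unit vector $v$, the function $\log v^*\Sigma_xv=\log(1+\|x^*v\|^2)$ is 1-Lipschitz in $x$. Hence
$$e^{-\delta}\Sigma_{\hat x}\preceq\Sigma_x\preceq e^\delta\Sigma_{\hat x}.$$
Lemma 1 applies with $J=\hat X^n$, $d=2nNT$ and $\epsilon=e^{1/\alpha}-1\le2/\alpha$. It gives
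$$\frac1nI(X^n;W)\le\log(c\alpha^k)+\min\Big\{\frac{2B}\alpha,\ \frac{2NT}{\alpha^2}\Big\}\le k\log\alpha+c .$$
Now use (3). For an unrestricted relay, use $\alpha=1+\sqrt N$, the second entry of the minimum, and $R\le B$.

*b) Achievability.* Let $X$ be uniform on a fixed closed cube $\mathcal K\subset\mathcal L$ of admissible matrices with positive diagonals. Let $v_1,\dots,v_{T^2}$ be the unit vectors
$$\mathbf e_j,\qquad(\mathbf e_j+\mathbf e_l)/\sqrt2,\qquad(\mathbf e_j+\mathrm i\,\mathbf e_l)/\sqrt2\qquad(j<l).$$
Put $t_r(x)=\log v_r^*\Sigma_xv_r\in[0,\Lambda]$.

By polarization, $\Sigma_x$ is a linear function of $(e^{t_r(x)})_r$. The matrix $x$ is recovered from $\Sigma_x-I_T$ by $M$ Cholesky steps, whose pivots are bounded away from zero on $\mathcal K$. Consequently,
$$\|x-x'\|_F\le c\,\|t(x)-t(x')\|_1\qquad(x,x'\in\mathcal K). \tag{12}$$

Given $X=x$, we have $Y^*v_r\sim\mathcal{CN}(0,e^{t_r(x)}I_N)$. Apply Lemma 3 to each of these vectors, with $L=\lfloor e^{B/(2T^2)}\rfloor$ and $Q=\lceil\alpha\rceil$. The resulting tuple is two-stage. It has $(2LQ)^{T^2}\le e^B$ labels once $B$ exceeds a constant depending on $T$, and the claim is trivial for smaller $B$.

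Let $\hat X$ minimize $\|t(x)-\hat t\|_1$ over $\mathcal K$. Then $\|t(\hat X)-t(X)\|_1\le2\|\hat t-t(X)\|_1$, so (12) gives $\mathbb E\|\hat X-X\|_F\le c/\alpha$. By (4) and Lemma 2, $C_{\rm NN}(B)\ge k\log\alpha-c$.

An unrestricted relay first computes $\hat X$ with mean error at most $c/\sqrt N$, using the second part of Lemma 3 with $Q=N$. It then sends the nearest point of a uniform grid of $\lfloor e^{B/k}\rfloor^k$ points in $\mathcal K$. The total mean error is at most $c(N^{-1/2}+e^{-B/k})$. By (4) and random coding, $C_{\rm IB}(B)\ge\min\{B,\frac k2\log N\}-c$. ∎
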